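\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wass}{\mathbf{d}_1}
\newcommand{\cco}{\overline{\mathrm{co}}\,}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title{Static classes and the solvability of first order quasi-stationary Mean Field Games}
\author{Claude}
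\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the first order quasi-stationary Mean Field Games system on the torus, with a uniformly Tonelli Hamiltonian and a bounded initial density. Solutions were known to exist when the Aubry set is a single point independent of the distribution of the agents. We prove that solutions in mixed strategies exist with no condition on the Aubry set. Ordinary solutions exist if the Aubry set always consists of one static class, and in every case after the addition of a generic time-dependent potential. The condition on static classes is sharp in the following sense. Every Tonelli Hamiltonian with at least two classes admits an arbitrarily small smooth coupling and a smooth positive initial density for which no solution with bounded density exists, even for a short time.
\end{abstract}

\noindent\textit{Keywords:} Mean Field Games, weak KAM theory, static classes, nonexistence.\\
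\noindent\textit{Mathematics Subject Classification:} 35Q89, 35Q49, 49N80, 37J51.

\section{Introduction}

Mean Field Games (MFG), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe a continuum of agents who anticipate the whole future of the population. Mouzouni \cite{Mo} proposed a myopic variant, extended in \cite{CM} to games of controls. At time $t$ an agent treats the current distribution $m(t)$ as permanent and follows the optimal feedback of the resulting ergodic control problem. With nondegenerate noise this feedback is unique and depends continuously on $m(t)$, so a fixed point argument gives existence.

Without noise one obtains the system
\begin{equation}\label{MFG}
\begin{cases}
\cH(x,Du(t),m(t))=\alpha(t) & \text{in }\T^d,\ \forall t\in[0,T],\\
\partial_t m-\diver\big(m\,D_p\cH(x,Du(t),m(t))\big)=0 & \text{in }\T^d\times(0,T),\\
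m(0)=m_0 & \text{in }\T^d .
\end{cases}
\end{equation}
The first equation may now have many solutions, and they may jump as $m$ varies. Camilli, Marchi and Mendico \cite[Theorem 3.2]{CMM} proved existence for bounded $m_0$ under the assumption
\begin{itemize}
\item[\bf(A)] along each continuous curve $m(\cdot)$ of probability measures, the Aubry sets of $\cH(\cdot,\cdot,m(t))$ have exactly one common point.
\end{itemize}
Applied to constant curves and to segments, (A) says that the Aubry set is a single point, the same for all $m$. Thus the crowd can influence the route of an agent but not the destination. Hu \cite{Hu} treated contact Hamiltonians and recovered solutions of \eqref{MFG} in the vanishing discount limit, again for a fixed one-point Aubry set. We know of no other existence result for \eqref{MFG}.

Our purpose is to determine what happens without (A). For Hamiltonians that are Tonelli uniformly in $m$ (assumption (H) below), and in the class of bounded densities, we prove the following.
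\begin{itemize}
\item A solution in mixed strategies always exists. It is an ordinary solution if, for each $m$, the Aubry set consists of one static class (Theorem \ref{thm:ex}). This set may be large, and may move or jump with $m$.
\item With no condition on the Aubry sets, a generic potential $V(t,x)$ makes the system solvable for all initial densities at once. A generic autonomous coupling does so until the density reaches a stationary mixed solution (Theorem \ref{thm:gen}). In the autonomous case, global existence can fail for a nonmeagre set of couplings (Example \ref{ex:fail}).
\item Every Tonelli Hamiltonian with more than one static class has an arbitrarily small smooth coupling for which \eqref{MFG} has no local solution from some smooth positive density (Theorem \ref{thm:no}). Hence, for separable Hamiltonians, having one static class is necessary for solvability to persist under small changes of the coupling (Corollary \ref{cor:sharp}).
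\end{itemize}
We do not address uniqueness.

Weak KAM theory was applied to first order MFG in \cite{Ca} and to \eqref{MFG} in \cite{CMM}. Our mixed solutions are a convexification in the manner of Filippov \cite{Fi}; for mixed strategies in MFG of optimal stopping see \cite{Bt}. For a single Lagrangian, generic uniqueness of the Mather measure is due to Ma\~n\'e \cite{Ma}, and finite-dimensional families are treated in \cite{BC,Be}. These results do not apply directly here, because the curve $m(\cdot)$ reacts to the perturbation. We combine their convexity argument with a rapidly oscillating signal, as in the dither method of control theory \cite{ZS}, and we test sets against Lipschitz graphs as in \cite{ACP}. The nonexistence proof uses the classical approximation of relaxed trajectories by fast switching. It also uses a uniqueness theorem for the linear continuity equation from the preprint \cite{ABRV}, which builds on \cite{BB}.

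Section \ref{sec:HJ} contains the weak KAM material. Sections \ref{sec:ex}, \ref{sec:gen} and \ref{sec:no} deal with existence, generic existence and nonexistence.

\section{The ergodic Hamilton-Jacobi equation and its static classes}\label{sec:HJ}

Let $H$ be a Tonelli Hamiltonian, that is, $H\in C^2(\T^d\times\R^d)$ is superlinear in $p$ and $D^2_pH>0$. Let $L$ be its Lagrangian. There is exactly one constant $\alpha(H)$ for which
\begin{equation}\label{HJ}
H(x,Du)=\alpha(H)\qquad\text{in }\T^d
\end{equation}
has viscosity solutions. The \emph{velocity} of a solution $u$ is $-D_pH(\cdot,Du)$, and $\cV(H)\subset L^2(\T^d;\R^d)$ denotes the set of all these velocities. The Peierls barrier is
\[
h(x,y)=\liminf_{\tau\to\infty}\ \inf\Big\{\int_0^\tau \big(L(\gamma,\dot\gamma)+\alpha(H)\big)ds:\ \gamma(0)=x,\ \gamma(\tau)=y\Big\}.
\]

\begin{definition}
The projected Aubry set is $\cA=\{x: h(x,x)=0\}$. The \emph{static classes} are the classes of the equivalence relation $h(x,y)+h(y,x)=0$ on $\cA$.
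\end{definition}

We use the following classical facts; see \cite{Fa,FS1,FS2,CI}.
\begin{itemize}
\item[(W1)] The number $-\alpha(H)$ is the minimum of $\int L\,d\mu$ over the compactly supported probability measures on $\T^d\times\R^d$ with $\int D\varphi(x)\cdot v\,d\mu=0$ for all $\varphi\in C^1(\T^d)$. The minimizers, called Mather measures, are invariant under the Euler-Lagrange flow.
\item[(W2)] Each $h(x,\cdot)$ solves \eqref{HJ}, and every solution satisfies
\[
u=\min_{x\in\cA}\{u(x)+h(x,\cdot)\}.
\]
The function $u(x)+h(x,\cdot)$ depends only on the static class of $x$. In particular, if there is one static class, the solution is unique up to constants.
\item[(W3)] If a subsolution of \eqref{HJ} satisfies $H(x,Du)\le\alpha(H)-\delta$ a.e.\ near $x_0$, with $\delta>0$, then $x_0\notin\cA$.
\item[(W4)] The projected support of an ergodic Mather measure lies in one static class, and every static class contains such a support.
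\end{itemize}

We write $\cP$ for the space of probability measures on $\T^d$, with the Kantorovich-Rubinstein distance $\Wass$. Our Hamiltonians $\cH^z=\cH(\cdot,\cdot,z)$ depend on a parameter in a compact metric space $Z$, usually $\cP$ or $[0,T]\times\cP$. We assume:
\begin{itemize}
\item[\bf(H)] $\cH$ is continuous, and superlinear in $p$ uniformly in $(x,z)$. Each $\cH^z$ is of class $C^2$, and for every $R$ there is $C_R$, independent of $z$, such that
\[
\|\cH^z\|_{C^2(\T^d\times B_R)}\le C_R,\qquad D^2_p\cH^z\ge C_R^{-1}I\quad\text{in }\T^d\times B_R .
\]
\end{itemize}
Unlike \cite{CMM}, we do not require quadratic growth. We do make explicit the joint continuity and the uniformity in the parameter, which are used tacitly there to obtain a modulus of continuity in $m$ and uniform semiconcavity.

\begin{proposition}\label{prop:cpt}
Assume {\rm(H)}. There is $C_0$ such that, for all $z$, the solutions of \eqref{HJ} for $\cH^z$ are Lipschitz and semiconcave with constant $C_0$, and $\cV(\cH^z)$ is contained in the convex compact subset of $L^2$
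\[
\cB=\{b:\ \|b\|_\infty\le C_0,\ \ |Db|(\T^d)\le C_0,\ \ \diver b\ge -C_0\}.
\]
Let $z_n\to z$. Then $\alpha(\cH^{z_n})\to\alpha(\cH^z)$. Any sequence of solutions for $\cH^{z_n}$ vanishing at a fixed point has a subsequence that converges uniformly to a solution for $\cH^z$, and the velocities converge in $L^2$. In particular $\cV(\cH^z)$ is compact, and each of its neighbourhoods contains $\cV(\cH^{z_n})$ for large $n$.
\end{proposition}

\begin{proof}
Since $|\alpha(\cH^z)|\le\max|\cH(\cdot,0,\cdot)|$, coercivity gives the Lipschitz bound. Calibrated curves therefore have uniformly bounded speed. The Lagrangians are uniformly $C^2$ on bounded sets, so the usual argument \cite{Fa,CS} gives $D^2u\le CI$.

Let $u_\eps$ be a mollification of $u$ and let $M=CI-D^2u_\eps\ge0$. Then $\int\operatorname{tr}M=Cd$ and
\[
D\big[-D_p\cH^z(\cdot,Du_\eps)\big]=D^2_p\cH^z\,M+O(1).
\]
This matrix is bounded in $L^1$ and its trace is bounded below. Letting $\eps\to0$ gives $\cV(\cH^z)\subset\cB$.

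The convergence of the constants and of the solutions follows from Ascoli's theorem, the stability of viscosity solutions and the uniqueness of $\alpha(\cH^z)$. The gradients converge a.e.\ by uniform semiconcavity, and $D_p\cH^{z_n}\to D_p\cH^z$ locally uniformly by (H). Hence the velocities converge in $L^2$.
\end{proof}

The next statement is a standard way of selecting static classes by a potential.

\begin{proposition}\label{prop:sel}
Let $\mu_1,\dots,\mu_N$ be ergodic Mather measures of $H$ whose projected supports $K_i$ lie in different static classes. Let $f\ge0$ be smooth, with zero set $\bigcup_iK_i$. Then the $\mu_i$ are ergodic Mather measures of $H-f$, the Peierls barrier of $H-f$ is at least $h$, and the static classes of $H-f$ are $K_1,\dots,K_N$.
\end{proposition}

\begin{proof}
We have $L+f\ge L$, with equality on the supports of the $\mu_i$. By (W1), $\alpha(H-f)=\alpha(H)$ and the $\mu_i$ are still minimizing. The inequality between the barriers follows. Since $Df=0$ on $K_i$, the two flows agree on the support of $\mu_i$, so $\mu_i$ is still ergodic.

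By (W4), each $K_i$ lies in a static class of $H-f$. These classes are distinct by the inequality between the barriers. Finally, a solution for $H$ is a subsolution for $H-f$ which is strict where $f>0$. By (W3), the new Aubry set contains no other point.
\end{proof}

\section{The quasi-stationary system: mixed and ordinary solutions}\label{sec:ex}

Throughout, the initial datum satisfies
\begin{itemize}
\item[\bf(IC)] $m_0\in\cP$ has a density in $L^\infty(\T^d)$.
\end{itemize}

\begin{definition}\label{def:sol}
Let $m\in C([0,T];\cP)$ satisfy $m(0)=m_0$ and $\sup_t\|m(t)\|_\infty<\infty$. Let $b:[0,T]\to\cB$ be measurable, and suppose that
\begin{equation}\label{CE}
\partial_tm+\diver(mb)=0
\end{equation}
in the sense of distributions. The pair $(m,b)$ is a \emph{solution} of \eqref{MFG} if $b(t)\in\cV(\cH^{m(t)})$ for a.e.\ $t$. It is a \emph{mixed solution} if $b(t)$ belongs to the closed convex hull $\cco\cV(\cH^{m(t)})$ for a.e.\ $t$. When the Hamiltonian also depends on time, $\cH^{m(t)}$ is replaced by $\cH^{(t,m(t))}$.
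\end{definition}

\begin{remark}
The first notion is the usual one, with no continuity in time required of $u$. Indeed $b(t)$ determines $Du(t)$ through the Legendre transform, and at the exceptional times any viscosity solution can be chosen. In a mixed solution, $b(t)$ is the barycentre of a probability measure on $\cV(\cH^{m(t)})$. One may think that at each instant the agents draw one of the optimal feedbacks at random.
\end{remark}

\begin{theorem}\label{thm:ex}
Assume {\rm(H)} and {\rm(IC)}, and let $T>0$.

\smallskip\noindent{\rm(a)} There is a mixed solution $(m,b)$ of \eqref{MFG} such that
\begin{itemize}
\item[i)] $\Wass(m(t),m(s))\le C_0|t-s|$;
\item[ii)] $\|m(t)\|_\infty\le e^{C_0t}\|m_0\|_\infty$;
\item[iii)] $m(t)=X(t,\cdot)\#m_0$, where $X(t,x)=x+\int_0^tb(s,X(s,x))\,ds$ for a.e.\ $x$.
\end{itemize}
This also holds for time-dependent Hamiltonians satisfying {\rm(H)} with $Z=[0,T]\times\cP$.

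\smallskip\noindent{\rm(b)} Assume in addition
\begin{itemize}
\item[\bf(S)] for every $m\in\cP$, the Hamiltonian $\cH^m$ has one static class.
\end{itemize}
Then every mixed solution is a solution. Given $y_0\in\T^d$ and any points $x_t\in\cA^{m(t)}$, one can take
\[
u(t,y)=h^{m(t)}(x_t,y)-h^{m(t)}(x_t,y_0),
\]
where $\cA^m$ and $h^m$ are the Aubry set and the barrier of $\cH^m$. This function is continuous on $[0,T]\times\T^d$, and it is Lipschitz and semiconcave in $y$ uniformly in $t$.
\end{theorem}

Assumption (A) implies (S). Taking $x_t=y_0$ equal to the common Aubry point, we recover \cite[Theorem 3.2]{CMM}. Here are some cases covered by (S) and not by (A).

\begin{example}
(i) For $\cH=|p|^2/2-F(x,m)$, the Aubry set is the set of minimum points of $F(\cdot,m)$. Condition (S) holds if any two of them are joined by a Lipschitz path of minimum points. This includes a unique minimum point that moves with $m$.

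(ii) The Aubry set may jump. In (i), take $d=1$, a smooth $V\ge0$ with zero set $[-\frac14,\frac14]$, a function $g\in C(\cP)$, and
\[
F(x,m)=V(x)+g(m)^+(1-\sin2\pi x)+g(m)^-(1+\sin2\pi x).
\]
Then $\cA^m$ is $\{\frac14\}$, $[-\frac14,\frac14]$ or $\{-\frac14\}$ according as $g(m)$ is positive, zero or negative.

(iii) By (W4), condition (S) holds if each $\cH^m$ has a unique Mather measure.

(iv) If $d\le2$, the space of static classes, with the distance $h(x,y)+h(y,x)$, is totally disconnected \cite{FFR}. Since it is a continuous image of the Aubry set, (S) holds whenever all the sets $\cA^m$ are connected.
\end{example}

We prepare the proof by writing \eqref{CE} as a differential equation in the Hilbert space $E=H^{-d-2}(\T^d)$. On $\cP$ we have $\|m-m'\|_E\le C\Wass(m,m')$, so $\cP$ is a convex compact subset of $E$ with its usual topology. The same holds for $\cP_R=\{m\in\cP:\|m\|_\infty\le R\}$. Set
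\[
Q(m,b)=-\diver(mb).
\]
The map $Q:\cP_R\times\cB\to E$ is continuous. Indeed, if $(m_n,b_n)\to(m,b)$, then $m_nb_n\rightharpoonup mb$ in $L^2$, and $\diver:L^2\to E$ is compact. The solutions of \eqref{CE} with values in $\cP_R\times\cB$ are the Lipschitz curves in $E$ with $\dot m=Q(m,b)$ a.e. They satisfy i) because $\|b\|_\infty\le C_0$.

\begin{lemma}\label{lem:CE}
{\rm(a)} Let $(m_n,b_n):[0,T]\to\cP_R\times\cB$ solve \eqref{CE}. Along a subsequence, $m_n\to m$ uniformly and $b_n\rightharpoonup b$ in $L^2((0,T)\times\T^d)$. The limit has values in $\cP_R\times\cB$ and solves \eqref{CE}.

{\rm(b)} For every measurable $b:[0,T]\to\cB$ and every $m_0$ satisfying {\rm(IC)}, equation \eqref{CE} has a solution starting from $m_0$ and satisfying ii).
\end{lemma}

\begin{proof}
(a) The subsequence exists by Ascoli's theorem and weak compactness, and $b(t)\in\cB$ a.e.\ by convexity. Since $Q$ is uniformly continuous,
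\[
m_n(t)-m_n(0)=\int_0^tQ(m(s),b_n(s))\,ds+o(1).
\]
The integral is a bounded linear function of $b_n$, so we can pass to the limit.

(b) Mollification in $x$ preserves $\cB$. For the mollified fields, ii) follows from the method of characteristics and the lower bound on the divergence. Now apply (a).
\end{proof}

The divergence of a field in $\cB$ may have a singular part, so the usual renormalization theory does not apply. We use the following case of the results of Ambrosio, Bianchini, Renzi and Vitillaro \cite[Section 6 and Theorem 4.3]{ABRV}, which rest on \cite{BB}.

\begin{proposition}\label{prop:uniq}
Let $b\in L^1(0,T;BV_{\rm loc}(\R^d;\R^d))$ be bounded, with distributional divergence bounded below by a constant. For each nonnegative datum in $L^1\cap L^\infty$, equation \eqref{CE} has exactly one nonnegative solution in $L^\infty(0,T;L^1\cap L^\infty)$. It is the push-forward of the datum by the regular Lagrangian flow of $b$.
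\end{proposition}

The statement carries over to $\T^d$. Represent a bounded nonnegative solution as a superposition of integral curves, and lift each curve so that it starts in $[0,1)^d$. This gives a bounded, compactly supported solution in $\R^d$. Proposition \ref{prop:uniq} is used only for property iii) and in Section \ref{sec:no}.

\begin{proof}[Proof of Theorem \ref{thm:ex}]
(a) We treat the time-dependent case. Let $t_j=jT/n$ and $m_n(0)=m_0$. Given $m_n(t_j)$, let $b_n$ be equal on $[t_j,t_{j+1})$ to a fixed element of $\cV(\cH^{(t_j,m_n(t_j))})$, and continue $m_n$ by Lemma \ref{lem:CE}(b). The curves $m_n$ satisfy i) and ii). By Lemma \ref{lem:CE}(a), a subsequence converges to a solution $(m,b)$ of \eqref{CE} with the same properties.

By Proposition \ref{prop:cpt}, for each $t<T$ the distance from $b_n(t)$ to the convex set $\cco\cV(\cH^{(t,m(t))})$ tends to zero. By Mazur's lemma, some convex combinations of the tails of $(b_n)$ converge to $b(t)$ in $L^2(\T^d)$ for a.e.\ $t$. Hence $(m,b)$ is a mixed solution. Property iii) follows from Proposition \ref{prop:uniq}.

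(b) By (W2), $\cV(\cH^m)$ has one element, so it equals its closed convex hull. The function $u(t,\cdot)$ is the only solution that vanishes at $y_0$. Its regularity and its continuity in $t$ therefore follow from Proposition \ref{prop:cpt}.
\end{proof}

\section{The quasi-stationary system: generic existence}\label{sec:gen}

We now drop (S). A bounded density is called a \emph{rest point} if the constant curve at that density is a mixed solution for some $b$.

\begin{theorem}\label{thm:gen}
Assume {\rm(H)}, and fix $T>0$ and an integer $k\ge2$.

\smallskip\noindent{\rm(a)} There is a residual set of $V\in C([0,T];C^k(\T^d))$ such that the system with Hamiltonian $\cH(x,p,m)-V(t,x)$ has a solution on $[0,T]$, satisfying i)--iii), for every $m_0$ as in {\rm(IC)}. In fact, along every mixed solution the Hamiltonian has one static class for a.e.\ $t$.

\smallskip\noindent{\rm(b)} There is a residual set of $F\in C(\cP;C^k(\T^d))$ with the following property. Along every mixed solution for $\cH(x,p,m)-F(x,m)$, the Hamiltonian has one static class for a.e.\ $t$ such that $\dot m(t)\ne0$. In particular, every mixed solution is a solution up to the first time it reaches a rest point.
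\end{theorem}

Part (b) cannot be improved to global existence, even near a smooth monotone coupling.

\begin{example}\label{ex:fail}
Let $d=1$, let $m_0$ be uniform on $[-\frac1{16},\frac1{16}]$, let $0<T\le\frac1{50}$, and set
\[
y(m)=\int\sin2\pi x\,dm,\qquad F_0(x,m)=\cos4\pi x+y(m)\sin2\pi x .
\]
We claim that, for small $\delta\in(0,T)$ and for a residual set of $F$ in the ball of centre $F_0$ and radius $\delta$ in $C(\cP;C^k)$, the system with Hamiltonian $p^2/2-F$ has no solution on $[0,T]$.

Put $v_F(x,m)=\sqrt{2(F(x,m)-\min F(\cdot,m))}$ and $I=[-\frac18,\frac18]$. For small $\delta$ we have $v_F\le3$ everywhere and $v_F\ge1$ on $I$. Hence every solution is supported in the interior of $I$. The function $F(\cdot,m)$ has at most two minimum points, one near $\frac14$ and one near $-\frac14$. If both are present, they form two static classes, and we set $\kappa(m)=0$. If only the one near $\pm\frac14$ is present, we set $\kappa(m)=\pm1$. In that case $u$ is the distance from this point in the metric $v_F|dx|$, and the velocity on $I$ is $\kappa(m)v_F$. Indeed, for $F_0$ the two arcs between $\pm\frac14$ have equal length, so near $F_0$ the direct arc is the shorter one from every point of $I$.

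Along a solution, write $y(t)=y(m(t))$. Since $F_0(\pm\frac14,m)=-1\pm y(m)$ are the two local minima of $F_0$, we have $\kappa=-\operatorname{sign}y$ whenever $|y|>\delta$. It follows that $|y(t)|\le\delta$. Moreover $\dot m\ne0$ a.e., because $\int u'b\,m=-\int v_F^2m<0$. So, for $F$ as in Theorem \ref{thm:gen}(b), we have $\kappa(m(t))\neq0$ a.e., and
\begin{equation}\label{ydot}
\kappa(m(t))\,\dot y(t)=2\pi\int\cos(2\pi x)\,v_F\,dm(t)\ge1\qquad\text{for a.e.\ }t .
\end{equation}

Now consider all curves in $\cP$ that start at $m_0$ and solve \eqref{CE} on $[0,T]$ with a velocity $\theta(t)v_F(x,m(t))$, where $|\theta|\le1$. Let $\Delta(F)$ be the supremum of $\Wass(m(s),m(t))$ over these curves and over the times with $y(m(s))=y(m(t))$. By uniform compactness of the curves and weak compactness of the functions $\theta$, the function $\Delta$ is upper semicontinuous.

If $F$ is Lipschitz in $m$, then $v_F$ is Lipschitz on $I\times\cP$, and $\theta$ determines the curve by Gronwall's lemma. Thus $m(t)=\hat m(\int_0^t\theta)$, where $\hat m:[-T,T]\to\cP$ corresponds to $\theta\equiv1$. Since $y\circ\hat m$ is strictly increasing, $\Delta(F)=0$. Such $F$ are dense, so $\{\Delta=0\}$ is residual in the ball.

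For $F$ in both residual sets, any solution satisfies $\kappa(m(t))=\tilde\kappa(y(t))$ for a Borel function with $|\tilde\kappa|\le1$. Integrating \eqref{ydot} gives $T\le\int_0^{y(T)}\tilde\kappa\le\delta$, a contradiction. \qed
\end{example}

The proof of Theorem \ref{thm:gen} rests on the following lemma, which is also needed in Section \ref{sec:no}.

\begin{lemma}\label{lem:baire}
Let $Z$ be a convex compact subset of a separable Hilbert space, $Y$ a Banach space and $\Sigma\subset Z\times Y$ a closed set. Suppose that, for some $f\in Y$, the set $\{s\in\R:(z,V+sf)\in\Sigma\}$ is Lebesgue null for every $(z,V)$. Fix a vector $e$ and a closed subspace $\mathcal W\subset C(Z;Y)$ containing the maps $z\mapsto\sin(n\langle e,z\rangle)f$, $n\in\mathbb N$.

Then, for a residual set of $W\in\mathcal W$, every Lipschitz curve $z(\cdot)$ in $Z$ satisfies
\[
\langle e,\dot z(t)\rangle=0\qquad\text{for a.e.\ $t$ such that }\big(z(t),W(z(t))\big)\in\Sigma .
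\]
If $\mathcal W=C(Z;Y)$, the same holds with $\dot z(t)=0$ in place of $\langle e,\dot z(t)\rangle=0$.
\end{lemma}

\begin{proof}
We may assume that the interval $J=\langle e,Z\rangle$ is not a point. Let $\mathcal G_N$ be the compact set of $N$-Lipschitz curves $\gamma:J\to Z$ with $\langle e,\gamma(\sigma)\rangle=\sigma$. It is nonempty for large $N$. Set
\[
\Psi_N(W)=\sup_{\gamma\in\mathcal G_N}\big|\{\sigma\in J:(\gamma(\sigma),W(\gamma(\sigma)))\in\Sigma\}\big| .
\]
Since $\mathcal G_N$ is compact and $\Sigma$ is closed, Fatou's lemma shows that $\Psi_N$ is upper semicontinuous.

Given $W$ and $\eps>0$, put $W_n=W+\eps\sin(n\langle e,\cdot\rangle)f$. Suppose that $\gamma_n\to\gamma$ in $\mathcal G_N$ along a subsequence. The images of $d\sigma$ under $\sigma\mapsto(\gamma_n(\sigma),W_n(\gamma_n(\sigma)))$ converge narrowly to the image of $d\sigma\,d\theta/2\pi$ under
\[
J\times[0,2\pi]\ni(\sigma,\theta)\mapsto\big(\gamma(\sigma),\,W(\gamma(\sigma))+\eps\sin\theta\,f\big).
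\]
By Fubini's theorem, the limit gives no mass to the closed set $\Sigma$. Hence $\Psi_N(W_n)\to0$. The sets $\{\Psi_N<1/j\}$ are therefore open and dense, and all the $\Psi_N$ vanish on a residual set.

Take $W$ in this set and a Lipschitz curve $z(\cdot)$, and let $\sigma(t)=\langle e,z(t)\rangle$. The set where $\dot\sigma$ exists and is nonzero is a countable union of sets $D$ on which $\sigma$ is bi-Lipschitz. The map $z\circ(\sigma|_D)^{-1}$ extends to an element of some $\mathcal G_N$: extend it to the closure of $\sigma(D)$, assign admissible values at the endpoints of $J$ if needed, and interpolate linearly. Thus the set of $t\in D$ with $(z(t),W(z(t)))\in\Sigma$ has a null image under $\sigma$, and so it is null.

For the last assertion, let $e$ run through an orthonormal basis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $Y=C^k(\T^d)$. For (a), take $Z=[0,T]\times\cP\subset\R\times E$ and $e=(1,0)$, and let $\mathcal W$ consist of the maps that depend only on $t$. For (b), take $Z=\cP\subset E$ and $\mathcal W=C(Z;Y)$.

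The function $a(z,V)=\alpha(\cH^z-V)$ is continuous by Proposition \ref{prop:cpt}, and convex in $V$ by (W1). For $j\ge1$, and for $f$ among the countably many functions $\pm\cos(2\pi\xi\cdot x)$, $\pm\sin(2\pi\xi\cdot x)$ with $\xi\in\mathbb Z^d$, set
\[
\Sigma_{f,j}=\big\{(z,V):\ a(z,V+sf)+a(z,V-sf)-2a(z,V)\ge s/j\ \ \forall s>0\big\}.
\]
These sets are closed. They satisfy the hypothesis of Lemma \ref{lem:baire}, because a convex function of one variable has at most countably many corners.

Suppose that $\cH^z-V$ has more than one static class. By (W4), it has Mather measures $\mu,\mu'$ with different projections, so $\int f\,d(\mu'-\mu)>0$ for one of our functions $f$. By (W1),
\[
a(z,V+sf)\ge a(z,V)-s\!\int\! f\,d\mu,\qquad a(z,V-sf)\ge a(z,V)+s\!\int\! f\,d\mu' .
\]
Hence $(z,V)\in\Sigma_{f,j}$ for some $j$.

Apply Lemma \ref{lem:baire} to each $\Sigma_{f,j}$ and intersect the residual sets. Let $(m,b)$ be a mixed solution of the perturbed system. In case (a), the curve $z(t)=(t,m(t))$ has $\langle e,\dot z\rangle=1$, so there is one static class for a.e.\ $t$. In case (b), there is one static class for a.e.\ $t$ with $\dot m(t)\ne0$, and $\dot m(t)\neq0$ for a.e.\ $t$ at which $m(t)$ is not a rest point. When there is one static class, the set of velocities is a singleton, so $b(t)$ belongs to it. Since mixed solutions exist by Theorem \ref{thm:ex}(a), the proof is complete.
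\end{proof}

\section{The quasi-stationary system: nonexistence}\label{sec:no}

We now show that every Hamiltonian with several static classes is arbitrarily close to a game without solutions. The coupling will be smooth on $\T^d\times E$ with bounded derivatives, and hence Lipschitz for $\Wass$.

\begin{theorem}\label{thm:no}
Let $H$ be a Tonelli Hamiltonian on $\T^d$ with at least two static classes. Let $k\ge2$ and $\eps>0$, and let $\mathcal O\subset\cP$ be open and nonempty. Then there are a smooth positive density $m_0\in\mathcal O$ and a function $F\in C^\infty(\T^d\times E)$ with $\|F\|_{C^k}<\eps$ such that, for
\[
\cH(x,p,m)=H(x,p)-F(x,m),
\]
system \eqref{MFG} has no solution in the sense of Definition \ref{def:sol}, for any $T>0$.
\end{theorem}

Condition (S) is not necessary for an individual system to be solvable, as Hamiltonians independent of $m$ show. It is necessary if solvability is to survive perturbations.

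\begin{corollary}\label{cor:sharp}
Fix a Tonelli Hamiltonian $H$ and $k\ge2$. In $C(\cP;C^k(\T^d))$, let $\mathcal S$ be the set of $F$ for which $H-F$ satisfies {\rm(S)}. Let $\mathcal E$ be the set of $F$ for which the system with Hamiltonian $H-F$ has a solution for all $T$ and all $m_0$ as in {\rm(IC)}. Then
\[
\operatorname{int}\mathcal E\subset\mathcal S\subset\mathcal E .
\]
\end{corollary}

\begin{proof}
The second inclusion is Theorem \ref{thm:ex}. Suppose that $H-F(\cdot,m_*)$ has several static classes. Using a cutoff in $m$, we find $F'$ arbitrarily close to $F$ and equal to $F(\cdot,m_*)$ on a neighbourhood $\mathcal O$ of $m_*$. Theorem \ref{thm:no}, applied to $H-F(\cdot,m_*)$, gives $m_0\in\mathcal O$ and an arbitrarily small coupling $F''$. A solution for $F'+F''$ starting at $m_0$ would stay in $\mathcal O$ for a short time, which is impossible. Hence $F\notin\operatorname{int}\mathcal E$.
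\end{proof}

To prove Theorem \ref{thm:no}, we first reduce to two static classes, with velocities $b_+$ and $b_-$. We then find an average of $b_+$ and $b_-$ whose trajectory no solution can follow. Finally, we build a coupling that switches between the two classes faster and faster near this trajectory, so that no solution can leave it.

\begin{lemma}\label{lem:two}
Let $H_*$ be a Tonelli Hamiltonian with exactly two static classes, containing the points $x_+$ and $x_-$ respectively, and let $h_*$ be its barrier. Let $b_\pm$ be the velocities of $u_\pm=h_*(x_\pm,\cdot)$. Then every nonempty open set $\mathcal O\subset\cP$ contains a smooth positive density $m_0$ such that $Q(m_0,b)\ne0$ for all $b\in\cV(H_*)$ and one of the following holds.
\begin{itemize}
\item[\rm(I)] $b_+=-qb_-$ for a constant $q>0$.
\item[\rm(II)] $Q(m_0,b_+)$ and $Q(m_0,b_-)$ are linearly independent. Moreover, for some $\lambda\in(0,1)$, the vectors $Q(m_0,\lambda b_++(1-\lambda)b_-)$ and $Q(m_0,b)$ are linearly independent for every $b\in\cV(H_*)$.
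\end{itemize}
\end{lemma}

\begin{proof}
The function $w=u_+-u_-$ is not constant, since
\[
w(x_-)-w(x_+)=h_*(x_+,x_-)+h_*(x_-,x_+)>0 .
\]
By (W2), every solution has the form $\min\{u_+,u_-+c\}$ up to a constant. Hence every element of $\cV(H_*)$ has the form
\[
b_c=b_+\mathbf 1_{\{w\le c\}}+b_-\mathbf 1_{\{w>c\}},\qquad c\in\R .
\]
We have $b_+=b_-$ a.e.\ on $\{Dw=0\}$. Since $Du_+$ and $Du_-$ lie on the same level set of $H_*(x,\cdot)$, strict convexity gives
\begin{equation}\label{sign}
Dw\cdot b_+<0<Dw\cdot b_-\qquad\text{a.e.\ on }\{Dw\ne0\}.
\end{equation}

Let $m$ be smooth and positive. By \eqref{sign}, the measures $\nu_\pm=w\#(|Dw\cdot b_\pm|\,m)$ on $\R$ are nonzero and have the same null sets. Write $\nu_+=\rho\,\nu_-$ with $\rho>0$. Suppose that
\[
Q(m,b_c)=a_+Q(m,b_+)+a_-Q(m,b_-).
\]
Testing with the Lipschitz functions $\psi(w)$, $\psi\in C^1(\R)$, we get
\[
-\mathbf 1_{(-\infty,c]}\,\nu_++\mathbf 1_{(c,\infty)}\,\nu_-=-a_+\nu_++a_-\nu_- .
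\]
That is, $\nu_-$-a.e.,
\begin{equation}\label{flux}
(a_+-1)\rho=a_-\ \text{ on }(-\infty,c],\qquad a_+\rho=a_--1\ \text{ on }(c,\infty).
\end{equation}
This excludes $a_+=a_-=0$, so $Q(m,b_c)\ne0$.

Assume first that $Q(m,b_+)=-q(m)Q(m,b_-)$ for every smooth positive function $m$. Testing with $w$ gives $q(m)>0$. The linear map $m\mapsto Q(m,b_-)$ has rank at least two. Indeed, take two bump functions with disjoint supports, each positive on a non-null part of $\{Dw\neq0\}$. Their images have disjoint supports and are nonzero by \eqref{sign}.

If positive functions $m_1,m_2$ have independent images, linearity gives $q(m_1)=q(m_1+m_2)=q(m_2)$. If their images are dependent, we compare both with a third positive function whose image is independent of theirs. So $q$ is constant, and $\int m\,D\varphi\cdot(b_++qb_-)=0$ for all smooth $m$ and $\varphi$. This is (I), and any smooth positive $m_0\in\mathcal O$ will do.

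Otherwise, the vectors $Q(m_1,b_\pm)$ are independent for some smooth positive $m_1\in\cP$. Along the segment from a smooth positive element of $\mathcal O$ to $m_1$, their Gram determinant is a nonzero polynomial. Hence they are independent at some smooth positive $m_0\in\mathcal O$.

It remains to choose $\lambda$. If $\lambda\in(0,1)$ violates (II), then \eqref{flux} holds for $m=m_0$, for some $c$, and for $(a_+,a_-)=s(\lambda,1-\lambda)$ with $s\ne0$. By independence, $b_c$ differs from both $b_+$ and $b_-$, so both half-lines have positive $\nu_-$-measure. By \eqref{flux}, $\rho$ equals a constant $\rho_1$ on the first and a constant $\rho_2$ on the second, and
\[
(\rho_1-\rho_2)a_+=1+\rho_1>0,\qquad a_-=1+a_+\rho_2 .
\]
The left and right values $\rho_1,\rho_2$ depend only on the function $\rho$, and they determine $\lambda=a_+/(a_++a_-)$. Thus at most one value of $\lambda$ violates (II).
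\end{proof}

We keep the setting of Lemma \ref{lem:two}, and fix $R\ge\|m_0\|_\infty$ and a set $\cB\supset\cV(H_*)$ as in Proposition \ref{prop:cpt}. Put
\[
\bar b=0\ \text{ in case (I)},\qquad \bar b=\lambda b_++(1-\lambda)b_-\ \text{ in case (II)} .
\]
Choose $\ell\in E^*$ so that the functions $G_\pm(m)=\ell(Q(m,b_\pm))$ satisfy, at $m_0$,
\[
G_+<0<G_-\ \text{ in case (I)},\qquad G_+,\,G_->0\ \text{ in case (II)} .
\]
Let $U$ be the intersection of $\cP_R$ with a closed ball of $E$ centred at $m_0$. It is convex and compact. Since $Q$ is continuous and $\cV(H_*)$ is compact, we can take the ball so small that these signs persist on $U$ and
\begin{equation}\label{transv}
Q(m,b)\notin\R\,Q(m,\bar b)\qquad\text{for all }m\in U,\ b\in\cV(H_*).
\end{equation}

Given functions $g_n\in C(U)$, we call a solution $(m,b)$ of \eqref{CE} with values in $U\times\cB$ \emph{$n$-switching} if, for a.e.\ $t$, one of the following holds:
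\[
g_n(m(t))>0\ \text{ and }\ \|b(t)-b_+\|_2\le\tfrac1n,\qquad
g_n(m(t))<0\ \text{ and }\ \|b(t)-b_-\|_2\le\tfrac1n .
\]

\begin{lemma}\label{lem:avg}
The functions $g_n$ can be chosen so that:
\begin{itemize}
\item[\rm(a)] every Lipschitz curve in $U$ satisfies $\dot m(t)=0$ for a.e.\ $t$ with $g_n(m(t))=0$;
\item[\rm(b)] if $(m_n,b_n)$ are $n$-switching on $[0,T']$ and $m_n\to m$ uniformly along a sequence $n\to\infty$, then $\dot m=Q(m,\bar b)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta=\frac12$ in case (I), and $\beta=\lambda G_+/(\lambda G_++(1-\lambda)G_-)$ in case (II). Apply Lemma \ref{lem:baire} with $Z=U$, $Y=\R$, $\Sigma=U\times\{0\}$ and $f=1$. It gives $g_n$ satisfying (a) and
\[
\big|g_n(m)-\cos(n\ell(m))+\cos(\pi\beta(m))\big|\le\tfrac1n\qquad\text{on }U .
\]
To prove (b), let $\chi_n$ be the indicator function of $\{t:g_n(m_n(t))>0\}$. Along a subsequence, $\chi_n\rightharpoonup\theta$ weakly$^*$. Then $b_n\rightharpoonup b=\theta b_++(1-\theta)b_-$, and $\dot m=Q(m,b)$ by Lemma \ref{lem:CE}. The functions $\ell_n=\ell(m_n)$ converge uniformly to $\ell_\infty=\ell(m)$, and
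\begin{equation}\label{clock}
\dot\ell_n=\chi_nG_+(m_n)+(1-\chi_n)G_-(m_n)+O(1/n).
\end{equation}

\emph{Case (I).} For large $n$, we have $\dot\ell_n<0$ a.e.\ where $\cos(n\ell_n)>\frac12$, and $\dot\ell_n>0$ a.e.\ where $\cos(n\ell_n)<-\frac12$. So $n\ell_n$ cannot cross an even multiple of $\pi$ upwards, or an odd multiple downwards. Hence $\ell_\infty$ is constant. Since $b(t)=s(t)b_-$ for a scalar $s(t)$, we get $s(t)G_-(m(t))=0$ a.e. Thus $b=0=\bar b$.

\emph{Case (II).} For large $n$, $\dot\ell_n$ lies between two positive constants. For $t_1<t_2$, the substitution $\sigma=\ell_n(t)$ gives
\[
\int_{t_1}^{t_2}\chi_n\dot\ell_n\,dt=\int_{\ell_n(t_1)}^{\ell_n(t_2)}\mathbf 1_{\{\cos n\sigma>c_n(\sigma)\}}\,d\sigma ,
\]
where $c_n(\sigma)=\cos n\sigma-g_n(m_n(\ell_n^{-1}(\sigma)))$. The functions $c_n$ converge to $\cos(\pi\,\beta\circ m\circ\ell_\infty^{-1})$, locally uniformly in $(\ell_\infty(t_1),\ell_\infty(t_2))$. The cosine exceeds $\cos\pi\beta$ on a fraction $\beta$ of each period. Passing to the limit, with \eqref{clock} on the left-hand side, we obtain
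\[
\int_{t_1}^{t_2}\theta\,G_+(m)\,dt=\int_{t_1}^{t_2}\beta(m)\,\dot\ell_\infty\,dt .
\]
Since $\dot\ell_\infty=\theta G_++(1-\theta)G_-$, it follows that
\[
\frac{\theta G_+}{\theta G_++(1-\theta)G_-}=\frac{\lambda G_+}{\lambda G_++(1-\lambda)G_-}\qquad\text{for a.e.\ }t .
\]
The left-hand side is strictly increasing in $\theta$. Hence $\theta=\lambda$ and $b=\bar b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:no}]
\emph{Step 1: reduction to two classes.} By (W4), $H$ has two ergodic Mather measures whose projected supports $K_\pm$ lie in different static classes. Take points $x_\pm\in K_\pm$ and smooth functions $f_\pm\ge0$ with zero sets $K_\pm$. Set
\[
H_*=H-\eta f_+f_-,\qquad\text{where }\eta>0\text{ and }\|\eta f_+f_-\|_{C^k}<\eps/2 .
\]
By Proposition \ref{prop:sel}, the static classes of $H_*$ are $K_+$ and $K_-$. Let $u_\pm$, $b_\pm$ and $m_0$ be given by Lemma \ref{lem:two}. Let $C_0$ and $\cB$ correspond to the family $H_*-s_+f_+-s_-f_-$ with $s_\pm\in[0,1]$, and put $R=e^{C_0}\|m_0\|_\infty$. Choose $\bar b$, $\ell$, $U$ and $g_n$ as above.

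For $s>0$, Proposition \ref{prop:sel} shows that $H_*-sf_\pm$ has the single static class $K_\pm$. It also shows that the solution $u^s_\pm$ vanishing at $x_\pm$, which is the barrier from $x_\pm$, satisfies $u_\pm^s\ge u_\pm$. Any limit point of $u^s_\pm$ as $s\downarrow0$ is a solution for $H_*$ vanishing at $x_\pm$, so it is at most $u_\pm$ by (W2). Hence $u^s_\pm\to u_\pm$. By Proposition \ref{prop:cpt}, there are $\delta_n\in(0,1]$ such that
\begin{equation}\label{select}
\|b-b_\pm\|_2\le\tfrac1n\qquad\text{if }b\in\cV(H_*-sf_\pm)\text{ and }0<s\le\delta_n .
\end{equation}

\emph{Step 2: the averaged trajectory.} Let $\bar m$ solve \eqref{CE} with velocity $\bar b$ and datum $m_0$. In case (I), put $\Gamma=\{m_0\}$. In case (II), $\ell(\bar m)$ increases at a rate bounded below as long as $\bar m$ stays in $U$. Hence $t_*=\sup\{t:\bar m([0,t])\subset U\}$ is finite, and we put $\Gamma=\bar m([0,t_*])$. By Proposition \ref{prop:uniq}, a solution of $\dot m=Q(m,\bar b)$ that starts on $\Gamma$ and stays in $U$ remains on $\Gamma$. We claim the following, with distances taken in $E$.
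\begin{itemize}
\item[$(*)$] For each $r>0$ and all large $n$, no $n$-switching curve of duration at most $1$ starts within $1/n$ of $\Gamma$ and ends at distance at least $r$ from $\Gamma$.
\end{itemize}
Otherwise there are such curves for a sequence $n\to\infty$, with durations $T_n\to T_\infty$. They have a common Lipschitz constant $C$, so $T_\infty>0$. Fix $T'\in(0,T_\infty)$ with $C(T_\infty-T')<r$. A subsequence converges uniformly on $[0,T']$ to a curve in $U$ that starts on $\Gamma$ and ends outside $\Gamma$. By Lemma \ref{lem:avg}(b), this curve solves $\dot m=Q(m,\bar b)$, a contradiction.

\emph{Step 3: the coupling.} Let $r_1=1$. Given $r_j$, choose $n_j>1/r_j$ so that $(*)$ holds with $r=r_j$ and $n=n_j$, and put $r_{j+1}=1/(4n_j)$. Then $r_j\to0$, and the open shells
\[
\Omega_j=\big\{m\in E:\ \tfrac1{2n_j}<\dist(m,\Gamma)<2r_j\big\}
\]
are pairwise disjoint and do not meet $\Gamma$. Extend each $g_{n_j}$ continuously to $E$, and let
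\[
\Omega_j^\pm=\{m\in\Omega_j:\pm g_{n_j}(m)>0\}.
\]
Each of these sets is a countable union of open balls of $E$. Summing smooth radial bump functions of these balls, with rapidly decreasing positive coefficients, we obtain nonnegative functions $\Theta_\pm\in C^\infty(E)$ such that
\[
\{\Theta_\pm>0\}=\bigcup_j\Omega_j^\pm,\qquad \Theta_\pm\le\delta_{n_j}\ \text{ on }\Omega_j .
\]
The coefficients can be chosen so that all derivatives are bounded and the $C^k$ norms are as small as we wish. Thus
\[
F(x,m)=\eta f_+(x)f_-(x)+\Theta_+(m)f_+(x)+\Theta_-(m)f_-(x)
\]
satisfies $\|F\|_{C^k}<\eps$. Note that $\Theta_+\Theta_-=0$, and that $\cH^m=H_*$ wherever both functions vanish.

\emph{Step 4: a solution cannot leave $\Gamma$.} Suppose that $(m,b)$ is a solution on $[0,T]$. By Lemma \ref{lem:CE}(b) and Proposition \ref{prop:uniq}, it satisfies ii). After decreasing $T$, we may therefore assume that $T\le1$ and $m([0,T])\subset U$.

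If $m$ leaves $\Gamma$, there are $j$ and an interval $[t_1,t_2]$ on which $\dist(m(t),\Gamma)$ goes from $1/n_j$ to $r_j$ and stays between these values. On this interval $m(t)\in\Omega_j$. For a.e.\ $t\in[t_1,t_2]$ with $g_{n_j}(m(t))=0$, we have $b(t)\in\cV(H_*)$, and so $\dot m(t)\ne0$ by \eqref{transv}. By Lemma \ref{lem:avg}(a), these times form a null set.

At the other times $m(t)$ lies in one of the sets $\Omega_j^\pm$, and \eqref{select} applies with $s=\Theta_\pm(m(t))$. Thus $(m,b)$ is $n_j$-switching on $[t_1,t_2]$, which contradicts $(*)$.

\emph{Step 5: a solution cannot stay on $\Gamma$.} By Step 4, $m(t)\in\Gamma$ for all $t$, so $b(t)\in\cV(H_*)$ for a.e.\ $t$. In case (I) we have $Q(m,b)=\dot m=0$, which contradicts \eqref{transv}.

In case (II), the curve $\bar m$ is $C^1$ on $[0,t_*]$, and $\ell\circ\bar m$ has a positive derivative. Hence $m(t)=\bar m(\sigma(t))$ with the Lipschitz function $\sigma=(\ell\circ\bar m)^{-1}\circ\ell\circ m$. Then
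\[
Q(m,b)=\dot m=\dot\sigma\,Q(m,\bar b)\qquad\text{for a.e.\ }t,
\]
which again contradicts \eqref{transv}. So no solution exists.
\end{proof}

\end{document}
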